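# On the Critical Sample Size for Eigenspaces in Kernel Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a finite-sample description of the error made by Kernel-PCA on the span of the first $D$ eigenvectors, assuming only that the kernel is bounded. For every distribution, this error equals the linear term of the central limit theorem up to an explicit *relative* error. The inverse gap in the bound of Zwald and Blanchard is thereby replaced by the exact asymptotic standard deviation, under a weaker condition on the sample size. A converse shows, spectrum by spectrum, that the relative error and the condition are both optimal up to numerical constants, once the failure probability is smaller than a constant and than the inverse of an effective dimension.

## 1 Introduction.

Kernel Principal Component Analysis (KPCA) [14] estimates the span $S_D$ of the first $D$ eigenvectors of a covariance operator by its empirical counterpart $\widehat S_D$. Let $\Delta=P_{\widehat S_D}-P_{S_D}$ be the difference of the orthogonal projectors, and let $\delta_D=\frac12(\lambda_D-\lambda_{D+1})$ be half the eigenvalue gap. For a kernel bounded by $M$, Zwald and Blanchard [19] showed that, with probability at least $1-e^{-\xi}$ and in Hilbert-Schmidt norm,

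$$\|\Delta\|\le \frac{2M}{\delta_D\sqrt n}\Big(1+\sqrt{\xi/2}\Big),\tag{1}$$

once $n$ is of order $M^2(1+\xi)/\delta_D^2$. Asymptotically, $\Delta$ behaves like an explicit average $L$ of independent operators [5], whose size can be arbitrarily smaller than (1). The conclusion of [19] leaves open the problem of closing the distance between these two statements.

Several advances have been made since. Yu, Wang and Samworth [18] gave a variant of the Davis-Kahan theorem [6] with no smallness condition. Koltchinskii and Lounici [11] found the leading term of the risk for Gaussian data. Relative perturbation theory [13, 9, 17, 10, 15] reaches much larger values of $D$, under moment or pointwise assumptions on the eigenfunctions. Its remainders are additive, and are negligible only if $L$ is not too small. Wahl [17, Remark 6] asks, for a single eigenvector, when the error is bounded by a multiple of the linear term alone.

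Stewart's classical argument [16] gives such a bound when the perturbation is smaller than $\delta_D$ in operator norm, which can require $n\gtrsim M\lambda_1/\delta_D^2$. El Hanchi, Erdogdu and Maddison [7] bound the excess reconstruction error by a multiple of its asymptotic value. They need a requirement of the same kind, which they suspect to be loose.

The contribution of this paper is

- to prove a perturbation inequality whose remainder is controlled by $L$, and which allows perturbations much larger than the gap;
- to deduce that $\|\Delta-L\|\le\varepsilon\|L\|$ for every distribution, with an explicit $\varepsilon$, as soon as $n\gtrsim M\lambda_D/\delta_D^2$ up to a logarithm;
- to prove a matching converse.

Section 2 sets the notation and derives what existing perturbation theory gives. Section 3 contains the new results, and Section 4 discusses their scope. The proofs are in the appendix.

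## 2 First result.

**Notation.** Let $X,X_1,\dots,X_n$ be i.i.d., and let $\varphi=k(X,\cdot)$ be the feature vector in a separable reproducing kernel Hilbert space $\mathcal H$. We assume throughout that $\sup_xk(x,x)\le M$. For operators, $\|\cdot\|$ is the Hilbert-Schmidt norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $u\otimes u'=\langle u',\cdot\rangle u$.

Let $C=\mathbb E[\varphi\otimes\varphi]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenbasis $(e_j)$, and write $\varphi_j=\langle\varphi,e_j\rangle$. Multiplicities are allowed, provided $\delta=\delta_D>0$. Let $C_n$ be the empirical covariance operator and $B=C_n-C$. If $C_n$ has rank less than $D$, then $\widehat S_D$ is its range; other ties are broken arbitrarily. We put $P=P_{S_D}$ and $Q=I-P$. Block indices 1 and 2 refer to $S_D$ and $S_D^\perp$.

The linear term is

$$L=\sum_{i\le D<j}\frac{\langle e_i,Be_j\rangle}{\lambda_i-\lambda_j}\,(e_i\otimes e_j+e_j\otimes e_i).$$

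It is the average of $n$ independent copies of a centered operator $\psi$, obtained by writing $\varphi_i\varphi_j$ in place of $\langle e_i,Be_j\rangle$. The limit law of $\sqrt n\Delta$ is the centered Gaussian law with the covariance of $\psi$. We denote the largest eigenvalue of this covariance by $v$, and its trace by

$$V=2\sum_{i\le D<j}\frac{\mathbb E[\varphi_i^2\varphi_j^2]}{(\lambda_i-\lambda_j)^2}.$$

With $b=\operatorname{ess\,sup}\|\psi\|$, the inequality $\|\psi\|^2\le\|P\varphi\|^2\|Q\varphi\|^2/(2\delta^2)$ gives $v\le V\le b^2\le M^2/(8\delta^2)$.

Let $\mu=\lambda_D-\delta$ be the middle of the gap. Put $t_j=|\lambda_j-\mu|$, $T=|C-\mu I|$ and $a_j=M\lambda_j/t_j^2$. Three spectral quantities will appear:

$$a=\frac{M\lambda_D}{\delta^2}=\max_ja_j,\qquad d=\frac1a\sum_{j\ge1}a_j,\qquad N=\min_{1\le q\le D}\Big(\frac{M\lambda_1}{t_q^2}+\sum_{q<i\le D}a_i\Big).$$

They satisfy $1\le d\le M/\lambda_D$ and $a\le N\le\min(da,\,M\lambda_1/\delta^2)$.

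**A first bound.** As in [19], we combine a concentration inequality with a perturbation inequality.

**Lemma 1** *Let $F,F_1,\dots,F_n$ be i.i.d. operators, not necessarily symmetric, with $\mathbb E\|F\|^2<\infty$ and $\|F\|_{\rm op}\le R$. Assume that $\mathbb EFF^*\le\sigma^2I$, $\mathbb EF^*F\le\sigma^2I$, and $\mathbb E\langle F,A\rangle^2\le w^2\|A\|^2$ for every Hilbert-Schmidt $A$. If $p\ge1$ is an integer and $\rho\ge2\sqrt{(\sigma^2+pw^2)/n}+2Rp/n$, then*

$$\mathbb P\Big(\Big\|\frac1n\sum_{m=1}^nF_m-\mathbb EF\Big\|_{\rm op}>2\rho\Big)\le4^{-p}\,\frac{\mathbb E\|F\|^2}{n\rho^2}.$$

Unlike in the operator Bernstein inequality, $p$ does not multiply $\sigma^2$. Bounds with this feature come from [1, 4]. Our proof uses the creation and annihilation operator method developed in [2], and we claim no novelty for it.

**Theorem 2 ([10], Proposition 1, applied to the indices $j>D$)** *Let $\Upsilon e_j=(\max(\lambda_j,\lambda_D)-\lambda_{D+1})^{-1/2}e_j$. Then $\|\Delta-L\|\le20\sqrt2\,D\,\|\Upsilon B\Upsilon\|_{\rm op}^2$.*

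Apply Lemma 1 to $F=\Upsilon\varphi\otimes\Upsilon\varphi$, with $R=\sigma^2=w^2=a/4$ and $p=\lceil\xi+\log(M/\lambda_D)\rceil$. For $n\ge ap$ we obtain, with probability at least $1-e^{-\xi}$,

$$\|\Delta-L\|\le500\,Dap/n.\tag{2}$$

This remainder grows with $D$ and does not adapt to the distribution. It falls below $\sqrt{V/n}$ only when $n\gtrsim(Dap)^2/V$, a threshold that is unbounded over the distributions with a given spectrum.

## 3 Improved Result.

We begin with a deterministic statement. Define $\Lambda$ by $\Lambda e_j=(\lambda_D/\max(\lambda_j,\lambda_D))^{1/2}e_j$.

**Theorem 3** *Let $B$ be any symmetric Hilbert-Schmidt operator such that $C+B\ge0$ and*

$$\eta:=\|\Lambda BT^{-1}\Lambda^{-1}\|_{\rm op}\le1/4.$$

*Then the span $\widehat S_D$ of the first $D$ eigenvectors of $C+B$ is the graph of an operator $Z:S_D\to S_D^\perp$ with $\|Z\|_{\rm op}\le2\eta/3$. Moreover $T_1+B_{11}$ is positive definite, and with $\Theta=B_{11}(T_1+B_{11})^{-1}$,*

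$$\|\Delta-L\|\le3\eta\|L\|+2\|L\Theta\|.\tag{3}$$

It leads to our main result.

**Theorem 4** *Let $\xi\ge1$ and $\ell=\xi+\log d$, and assume $n\ge1600\,a\ell$. With probability at least $1-e^{-\xi}$,*

$$\|\Delta-L\|\le\varepsilon\|L\|,\qquad\text{where}\quad\varepsilon=50\sqrt{\frac{N+a\ell}{n}}.\tag{4}$$

*On the same event,*

$$\|\Delta-L\|\le50\sqrt{a\ell/n}\;\|\Lambda^{-1}L\Lambda^{-1}\|,\tag{5}$$

$$\widehat S_D\subset\Big\{g+h:\ g\in S_D,\ h\in S_D^\perp,\ \|h\|\le7\sqrt{a\ell/n}\,\|g\|\Big\}.\tag{6}$$

Thus $\|\Delta\|$ lies between $(1-\varepsilon)\|L\|$ and $(1+\varepsilon)\|L\|$, however small $L$ is. The variant (5) is useful when $n<N$. Since $\mathbb E\|\Lambda^{-1}L\Lambda^{-1}\|^2\le Da/(2n)$, it reduces the factor $D$ in (2) to $\sqrt D$.

**Corollary 5** *Under the assumptions of Theorem 4, for any $\gamma\in(0,1]$, with probability at least $1-2e^{-\xi}$,*

$$\|\Delta\|\le(1+\varepsilon)\Big((1+\gamma)\sqrt{\frac Vn}+\sqrt{\frac{2v\xi}n}+\frac{4b\xi}{3\gamma n}\Big).\tag{7}$$

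*Furthermore, $\big|(\mathbb E\|\Delta\|^2)^{1/2}-\sqrt{V/n}\big|\le\varepsilon\sqrt{V/n}+(\sqrt{2D}+b)e^{-\xi/2}$.*

The expression $\sqrt V+\sqrt{2v\xi}$ is the Gaussian concentration bound for the limit law, constants included. Since $v\le V\le b^2\le M^2/(8\delta^2)$ and $N+a\ell\le(2+\xi)M^2/\delta^2$, inequality (7) contains (1), up to numerical factors in the bound and in the condition on $n$.

Theorem 4 has the following converse.

**Theorem 6** *Let $(\lambda_j)$ be any nonincreasing nonnegative sequence with $\sum_j\lambda_j\le M$ and $0<\lambda_{D+1}<\lambda_D\le M/2$. For every $n\ge1$ and $\xi\ge18$, there are a kernel bounded by $M$ and a distribution with this spectrum such that*

$$\mathbb P\Big(\|\Delta-L\|>10^{-4}\sqrt{\frac{N+a\xi}n}\;\|L\|\Big)>e^{-\xi}.\tag{8}$$

*If $n\le a\xi/16$, the factor in front of $\|L\|$ can be replaced by any prescribed number.*

The condition $\lambda_D\le M/2$ is automatic for $D\ge2$. For $\xi\ge\max(18,\log d)$, the two theorems determine the worst relative error over all distributions with a given spectrum. It is infinite for $n\lesssim a\xi$, and of order $\sqrt{(N+a\xi)/n}$ for $n\gtrsim a\xi$. The critical sample size at which the asymptotic description becomes valid is therefore

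$$n^*\asymp N+a\xi.$$

For polynomial and exponential decay, $d$ is bounded uniformly in $D$, so this holds for all $\xi\ge18$. With $M=1$ and constants depending on $c$ and $\alpha$:

| Spectrum | Sample size required in [19] | Critical sample size $n^*$ |
|---|---|---|
| $\lambda_j=cj^{-\alpha}$, $\alpha>1$ | $D^{2\alpha+2}\,\xi$ | $D^{\alpha+2}\,\xi$ |
| $\lambda_j=ce^{-\alpha j}$, $\alpha>0$ | $e^{2\alpha D}\,\xi$ | $e^{\alpha D}\,\xi$ |

Since $V\le2da$, the bound (7) also gains a factor of order $\sqrt{\lambda_D}$ over (1) in these cases, even for the least favorable distribution.

**Comment about the Centered Case.** Replace $\varphi$ by $\varphi-\mathbb E\varphi$ and $M$ by $4M$. Empirical centering then subtracts $\bar\varphi\otimes\bar\varphi$ from $B$, where $\bar\varphi$ is the sample mean. Theorem 4 remains true with larger numerical constants, $L$ being computed from this new $B$. The argument is given at the end of its proof.

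## 4 Conclusion and Discussion

We have shown that the error of KPCA is governed by its linear term for every distribution, and we have identified the sample size at which this happens. The two parts of $n^*$ have different origins. The term $a\xi$ prevents the eigenvalues on either side of the gap from crossing. The term $N$ reflects fluctuations *inside* $S_D$, which pass the error of a well-estimated direction on to poorly estimated ones.

The second effect can dominate. For $D\ge2$, take $\lambda_1=M/4$, $\lambda_2=\dots=\lambda_D=2\lambda_{D+1}\le M/(4D)$, and no other nonzero eigenvalue. Then $N\asymp Da$, whereas $a\log d\asymp a\log D$.

When $\xi$ is much smaller than $\log d$, our upper and lower bounds differ by the term $a\log d$. This term cannot simply be dropped from the condition on $n$. Indeed, let the nonzero eigenvalues be $\lambda_1=\dots=\lambda_D=2\lambda_{D+1}=M/(2D)$, and let $\varphi=\sqrt Me_j$ with probability $\lambda_j/M$, and $\varphi=0$ otherwise. Then $L=0$ and $N=a\asymp d\asymp D$. For $n\le D\log D$, some $e_i$ with $i\le D$ is unobserved with probability tending to one as $D\to\infty$, so that $\Delta\ne0$. We have not determined the exact logarithmic term for each spectrum.

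Finally, the numerical constants are not optimized, and Theorem 6 concerns KPCA under boundedness alone. With additional assumptions on the eigenfunctions, the results of [9, 10, 15] can apply at smaller sample sizes.

## A Appendix: proofs.

**Proof of Lemma 1.** Let $G_m=F_m-\mathbb EF$ and $\Sigma=\sum_mG_m$. The assumptions pass to $G_m$, with $2R$ in place of $R$. These operators act by multiplication on the space $\mathbb L$ of square integrable $\mathcal H$-valued functions of the sample, whose norm we write $|\cdot|$.

Let $\mathbb E_m$ integrate out the $m$-th variable, and let $\Pi_m=I-\mathbb E_m$. These are commuting orthogonal projectors. Call *degree* the eigenvalue of $\sum_m\Pi_m$, and let $\mathbb L_p$ be the subspace of degree at most $p$. Then $\sum_m|\Pi_mf|^2\le p|f|^2$ on $\mathbb L_p$. Since $\mathbb E_mG_m\mathbb E_m=0$,

$$\Sigma=\sum_m\Pi_mG_m\mathbb E_m+\sum_m\mathbb E_mG_m\Pi_m+\sum_m\Pi_mG_m\Pi_m=:\Sigma_++\Sigma_-+\Sigma_0.$$

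The three terms change the degree by $+1$, $-1$ and $0$. For $f,h\in\mathbb L_p$,

$$|\langle h,\Sigma_0f\rangle|\le2R\sum_m|\Pi_mh|\,|\Pi_mf|\le2Rp\,|h|\,|f|.$$

Next expand $|\Sigma_+f|^2=|\sum_mG_m\mathbb E_mf|^2$. The diagonal terms add up to at most $n\sigma^2|f|^2$. For $m\ne m'$, moving the projectors $\Pi_m,\Pi_{m'}$ across the inner product shows that the cross term equals $\mathbb E\langle G_my,G_{m'}z\rangle$, where $y=\mathbb E_m\Pi_{m'}f$ and $z=\mathbb E_{m'}\Pi_mf$.

Given the other $n-2$ variables, the pairs $(G_m,z)$ and $(G_{m'},y)$ are independent. In coordinates, the conditional expectation of $\langle G_my,G_{m'}z\rangle$ is therefore

$$\sum_{i,j,l}\mathbb E_m[(G_m)_{li}z_j]\;\mathbb E_{m'}[(G_{m'})_{lj}y_i]\le\Big(\sum_j\|\mathbb E_m[z_jG_m]\|^2\Big)^{1/2}\Big(\sum_i\|\mathbb E_{m'}[y_iG_{m'}]\|^2\Big)^{1/2}.$$

By duality, $\|\mathbb E_m[z_jG_m]\|^2\le w^2\,\mathbb E_mz_j^2$, and likewise for $y$. The cross term is thus at most $w^2|\Pi_mf|\,|\Pi_{m'}f|$. Summing gives $|\Sigma_+f|^2\le n(\sigma^2+pw^2)|f|^2$ on $\mathbb L_p$.

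The same bound holds for $\Sigma_-$, which maps $\mathbb L_p$ into itself and is the adjoint of the operator $\Sigma_+$ built from the $G_m^*$. Hence $\Sigma$, and similarly $\Sigma^*$, has norm at most $n\rho$ on $\mathbb L_p$. Each raises the degree by at most one. Applying $p$ alternating factors to the constant functions $e_j$ gives

$$\mathbb E\operatorname{tr}(\Sigma^*\Sigma)^p=\sum_j|\cdots\Sigma^*\Sigma e_j|^2\le(n\rho)^{2p-2}\,\mathbb E\|\Sigma\|^2\le(n\rho)^{2p-2}\,n\,\mathbb E\|F\|^2.$$

Markov's inequality concludes. $\square$

**Proof of Theorem 3.** We use the Riccati equation of an invariant graph, as in [16]. Step 1 is a $\tan2\theta$ argument in the manner of [6, 8], and the similarity in Step 3 is classical [12].

*Step 1: the graph.* The symmetric operator $K=T^{-1/2}BT^{-1/2}$ is similar to $\Lambda BT^{-1}\Lambda^{-1}$, so $\|K\|_{\rm op}\le\eta$. In particular $H=T_1+B_{11}$ is positive definite. For $u\in[0,1]$, the operator

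$$C+uB-\mu I=T^{1/2}(P-Q+uK)T^{1/2}$$

is invertible. The spectral projector $P_u$ of $C+uB$ for $(\mu,\infty)$ is therefore norm continuous in $u$, and has rank $D$.

Whenever $\|P_u-P\|_{\rm op}<1$, its range is the graph of some $Z$, and $\|P_u-P\|_{\rm op}=s/\sqrt{1+s^2}$ with $s=\|Z\|_{\rm op}$. Invariance of the graph reads

$$T_2Z+ZT_1=u\,(B_{21}+B_{22}Z-ZB_{11}-ZB_{12}Z).\tag{9}$$

Suppose $0<s\le1$. Take unit vectors with $Zx=sy$ and $Z^*y=sx$, and put $\tau=\langle x,Tx\rangle+\langle y,Ty\rangle$. Testing (9) on them gives

$$s\tau=u\big((1-s^2)\langle y,Bx\rangle+s\langle y,By\rangle-s\langle x,Bx\rangle\big)\le\eta\tau/2+s\eta\tau.$$

So $s\le1$ implies $s\le2\eta/3\le1/6$. By continuity this bound persists up to $u=1$, which we fix from now on.

*Step 2: the quadratic term.* Put $\Omega=T^{-1}\Lambda^{-1}B\Lambda$, so that $\|\Omega\|_{\rm op}=\eta$, and put $F=T_2^{-1}ZT_1\Lambda_1$. Multiply (9) by $T_2^{-1}$ on the left and by $\Lambda_1$ on the right. As $\Lambda_2=I$, we get

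$$F=-Z\Lambda_1+(Q-FP)\,\Omega\,(P+Z\Lambda_1).$$

Hence $\|F\|_{\rm op}\le s+\eta\sqrt{1+s^2}\,(1+\|F\|_{\rm op})$, which yields $\|F\|_{\rm op}\le0.6$. It follows that

$$\Xi:=T_2^{-1}(B_{22}-ZB_{12})=(Q-FP)\,\Omega\,Q$$

satisfies $\|\Xi\|_{\rm op}\le\eta\sqrt{1+0.6^2}\le1.2\,\eta\le0.3$.

*Step 3: a Sylvester equation.* With $\widehat H=T_2(I-\Xi)$, equation (9) becomes $\widehat HZ+ZH=B_{21}$. The map $Jy=y-Z^*y$ sends $S_D^\perp$ onto $\widehat S_D^\perp$, an invariant subspace on which $\mu I-C-B$ is positive definite. Comparing components in $S_D^\perp$ gives $(\mu I-C-B)J=J\widehat H^*$.

Let $G=(J^*J)^{1/2}=(I+ZZ^*)^{1/2}$, so that $I\le G\le1.02\,I$. Then $J^*(\mu I-C-B)J=G^2\widehat H^*=\widehat HG^2$. Thus $H'=G^{-1}\widehat HG$ is symmetric and positive definite.

The block $Z_0=L_{21}$ solves $T_2Z_0+Z_0T_1=B_{21}$. Therefore $Y=G^{-1}(Z-Z_0)$ satisfies

$$H'Y+YH=G^{-1}(T_2\Xi Z_0-Z_0B_{11})=H'R_1-R_2H,$$

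where $R_1=G^{-1}(I-\Xi)^{-1}\Xi Z_0$ and $R_2=G^{-1}Z_0\Theta$. Left multiplication by $H'$ and right multiplication by $H$ are commuting positive definite operators on the Hilbert-Schmidt class. Each of them, divided by their sum, is a contraction. So $\|Y\|\le\|R_1\|+\|R_2\|$, and

$$\|Z-Z_0\|\le1.02\,\big(1.72\,\eta\|Z_0\|+\|Z_0\Theta\|\big).$$

*Step 4: the projectors.* Let $\tan\theta_i$ be the singular values of $Z$. A computation in the planes spanned by pairs of singular vectors gives

$$\|\Delta-Z-Z^*\|^2=2\sum_i\sin^2\theta_i\tan^2\theta_i\le2s^2\|Z\|^2.$$

Hence $\|\Delta-L\|\le\sqrt2\,\big(s\|Z_0\|+(1+s)\|Z-Z_0\|\big)$. Since $\|L\|=\sqrt2\|Z_0\|$ and $L\Theta=Z_0\Theta$, inequality (3) follows. $\square$

**Proof of Theorem 4.** By scaling, take $M=1$. Put $r=\sqrt{a\ell/n}\le1/40$. Note that $a\ge2/\delta$, and that $\lambda_j/t_j\le\lambda_D/\delta$ for all $j$.

*Step 1: concentration with a weight.* Let $W$ be a positive operator with $I\le W^2\le I+C/\lambda_D$. Put $U=W^{-1}\varphi$ and $U'=WT^{-1}\varphi$. Then $\|U\|\le1$, and

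$$\|U'\|^2\le\|WT^{-1}\|_{\rm op}^2\le\frac2{\delta^2}\le a^2,\qquad\|\mathbb E\,U'\otimes U'\|_{\rm op}\le\max_ja_j\Big(1+\frac{\lambda_j}{\lambda_D}\Big)\le2a.$$

Suppose in addition that

$$\mathbb E\big[\|U'\|^2\,U\otimes U\big]\le2a\ell\,I,\qquad\mathbb E\big[\|U\|^2\|U'\|^2\big]\le2ad.\tag{10}$$

Lemma 1 then applies to $F=U\otimes U'$ with $R=a$, $\sigma^2=2a\ell$, $w^2=2a$, $p=\lceil\ell\rceil\le2\ell$ and $\rho=5r$. It gives

$$\mathbb P\big(\|W^{-1}BT^{-1}W\|_{\rm op}>10r\big)\le\tfrac2{25}e^{-\xi}.\tag{11}$$

The same holds on $S_D$, with $P\varphi,C_1,T_1,B_{11}$ in place of $\varphi,C,T,B$. We use (11) for two weights.

*Step 2: control of $\eta$.* Take $W=\Lambda^{-1}$. The first part of (10) follows from $\|U'\|^2\le2/\delta^2$ and $\Lambda C\Lambda\le\lambda_DI$.

For the second part, the coefficient of $\varphi_i^2\varphi_j^2$ in $\|U'\|^2\|U\|^2$ is

$$\frac{\max(\lambda_i,\lambda_D)}{t_i^2\max(\lambda_j,\lambda_D)}\le\frac1{t_i^2}+\frac1{t_it_j}\le\frac3{2t_i^2}+\frac1{2t_j^2}.$$

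Here we used $\max(\lambda_i,\lambda_D)\le\mu+t_i$ and $\max(\lambda_j,\lambda_D)\ge\max(\mu,t_j)$. Summing and taking expectations gives at most $2\sum_ja_j=2ad$. Outside the event in (11), we thus have $\eta\le10r\le1/4$.

*Step 3: control of $\Theta$.* Here the weight depends on the distribution, and is built as a Lyapunov series. With $x=P\varphi$, define an order preserving linear map on the symmetric operators of $S_D$ by

$$\Phi(Y)=\mathbb E\big[\langle T_1^{-1}x,YT_1^{-1}x\rangle\;x\otimes x\big].$$

Since $\|x\|\le1$ and $T_1^{-2}C_1\le aI$, we have

$$\Phi(C_1)\le aC_1,\qquad\operatorname{tr}\Phi(I)\le ad,\qquad\operatorname{tr}\Phi(Y)\le a\operatorname{tr}Y\quad\text{for }Y\ge0.$$

For each $q\le D$, we also have $\|T_1^{-1}x\|^2\le t_q^{-2}+\sum_{q<i\le D}x_i^2/t_i^2$. Hence $\Phi(I)\le t_q^{-2}C_1+Y_q$, with $Y_q\ge0$ and $\operatorname{tr}Y_q\le\sum_{q<i\le D}a_i$. Iterating,

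$$\Phi^{m+1}(I)\le a^mt_q^{-2}C_1+\Phi^m(Y_q)\qquad(m\ge0).$$

Take first the best $q$, and then $q=D$. Together with the trace bounds, this yields

$$\|\Phi^{m+1}(I)\|_{\rm op}\le a^mN,\qquad\Phi^{m+1}(I)\le a^{m+1}C_1/\lambda_D,\qquad\operatorname{tr}\Phi^{m+1}(I)\le a^{m+1}d.$$

Now define $W^2=\sum_{m\ge0}(2a\ell)^{-m}\Phi^m(I)$. The three bounds give

$$\|W\|_{\rm op}^2\le1+\frac N{a\ell},\qquad I\le W^2\le I+\frac{C_1}{\lambda_D},\qquad\operatorname{tr}\Phi(W^2)\le2ad.$$

By construction $\Phi(W^2)\le2a\ell\,W^2$. Since $\mathbb E[\|U'\|^2U\otimes U]=W^{-1}\Phi(W^2)W^{-1}$, both parts of (10) hold.

Let $\Psi=B_{11}T_1^{-1}$, so that $\Theta=\Psi(I+\Psi)^{-1}$. Outside the event in (11), $\|W^{-1}\Psi W\|_{\rm op}\le10r\le1/4$. Then $\|W^{-1}\Theta W\|_{\rm op}\le40r/3$, and

$$\|\Theta\|_{\rm op}\le\frac{40r}3\|W\|_{\rm op}\le\frac{40}3\sqrt{\frac{N+a\ell}n}.$$

*Step 4: conclusion.* Steps 2 and 3 both succeed with probability at least $1-\frac4{25}e^{-\xi}$. Theorem 3 then gives (6). It also gives (4), because $2\|L\Theta\|\le\sqrt2\|L\|\|\Theta\|_{\rm op}$ and $30+40\sqrt2/3<50$.

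For (5), note that $\|\Lambda_1\Psi\Lambda_1^{-1}\|_{\rm op}\le\eta$, so $\|\Lambda_1\Theta\|_{\rm op}\le40r/3$. Hence $\|L\Theta\|\le(40r/3)\|L_{21}\Lambda_1^{-1}\|$. It remains to use $\sqrt2\|L_{21}\Lambda_1^{-1}\|=\|\Lambda^{-1}L\Lambda^{-1}\|\ge\|L\|$.

In the centered case, the bounded difference inequality gives $\|\bar\varphi\|^2\le9\xi/n$ with probability at least $1-e^{-\xi-1}$. The norms in (11) then increase by at most $a\|\bar\varphi\|^2\le9r^2$, which only affects the constants. $\square$

**Proof of Corollary 5.** The variable $\zeta=n\|L\|$ is the supremum of a centered empirical process whose functions are bounded by $b$ and have variance at most $v$. Bousquet's inequality [3] states that, with probability at least $1-e^{-\xi}$,

$$\zeta\le\mathbb E\zeta+\sqrt{2\xi(nv+2b\,\mathbb E\zeta)}+b\xi/3.$$

We have $\mathbb E\zeta\le\sqrt{nV}$ and $2\sqrt{b\xi\,\mathbb E\zeta}\le\gamma\,\mathbb E\zeta+b\xi/\gamma$. Together with (4), this proves (7).

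The second claim follows from the triangle inequality in $L^2$. Indeed $\mathbb E\|L\|^2=V/n$, and $\|\Delta-L\|\le\sqrt{2D}+b$ on the event where (4) fails. $\square$

**Proof of Theorem 6.** Take $M=1$ and the linear kernel on the unit ball of $\ell^2$. We start from a discrete law with covariance $\operatorname{diag}(\lambda_j)$. Its atoms are $0$, unit vectors of $S_D$, and the $e_j$ with $j>D$. One atom $e_o$, with $o\le D$, is distinguished and has mass $\pi>0$. Let $C_n^0$ be the empirical covariance of a sample from this law, and put

$$\Gamma=(C_n^0)_{11}-\langle e_{D+1},C_n^0e_{D+1}\rangle I\quad\text{on }S_D,\qquad g=\lambda_o-\lambda_{D+1}.$$

Indices on $\Gamma$ denote matrix entries.

*Step 1: tilting.* For small $\theta>0$, replace each observation $e_o$ by $\sqrt{1-\theta^2\omega^2}\,e_o+\theta\omega\,e_{D+1}$, with independent $\omega$ uniform on $[-1,1]$. To restore the covariance exactly, replace each observation $e_{D+1}$ by $e_o$ with probability $\pi\theta^2/(3\lambda_{D+1})$. With probability tending to one as $\theta\to0$, no replacement of the second kind occurs, so we may disregard them.

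Fix the initial sample, assumed to contain $e_o$, and fix the $\omega$'s, whose sum is almost surely nonzero. We claim that if $\|\Delta-L\|\le\kappa\|L\|$ along a sequence $\theta\to0$, then $\Gamma\ge0$ and some $y\in S_D$ satisfies

$$\Gamma y=g\,e_o,\qquad\|y-e_o\|\le\kappa,\qquad\Gamma_{oo}\,y_o\ge g.\tag{12}$$

Indeed, $QC_nP=\beta\,e_{D+1}\otimes e_o$ with $0\ne\beta\to0$. So $\|L\|=\sqrt2|\beta|/g$ and $\Delta\to0$. Thus $S_D$ is a leading eigenspace of $C_n^0$, which implies $\Gamma\ge0$.

Write $\widehat P=P+\Delta$ and $y_\theta=(g/\beta)P\widehat Pe_{D+1}$. The assumed inequality gives $\|y_\theta-e_o\|\le\kappa$. The identity $PC_n\widehat Pe_{D+1}=P\widehat PC_ne_{D+1}$ reads

$$\big(PC_nP-\langle e_{D+1},C_ne_{D+1}\rangle I\big)y_\theta=gP\widehat Pe_o-g\langle e_{D+1},\widehat Pe_{D+1}\rangle e_o.$$

The right side tends to $ge_o$, so any limit point $y$ has the first two properties in (12). The third follows from $g^2=\langle e_o,\Gamma y\rangle^2\le\Gamma_{oo}\langle y,\Gamma y\rangle=\Gamma_{oo}\,g\,y_o$.

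By Fatou's lemma, it now suffices to find an event on the initial sample, of probability greater than $e^{-\xi}$, on which $\|\Delta-L\|>\kappa\|L\|$ for all small $\theta$.

*Step 2: the term $a\xi$.* Give mass $\lambda_j$ to each $e_j$ and the rest to $0$. Take $o=D$, so that $g=2\delta$. Put

$$u=\min\big(1,\sqrt{a\xi/(16n)}\big),\qquad\mathcal A=\{\Gamma_{DD}\le(1-u)g\}.$$

Property (12) forces $\Gamma_{DD}\ge g/(1+\kappa)$. On $\mathcal A$ this is impossible for $\kappa=u$, and for every $\kappa$ if $u=1$. If $e_D$ is not observed, then $L=0\ne\Delta$, and the desired inequality holds as well.

To bound $\mathbb P(\mathcal A)$, define $\mathbb P'$ by lowering the mass of $e_D$ to $p_+=\lambda_D-ug\ge\lambda_{D+1}$ and rescaling the other masses proportionally. The new mass $p_-$ of $e_{D+1}$ satisfies

$$\lambda_{D+1}\le p_-\le2\lambda_{D+1}(1-\lambda_{D+1})\le1/2.$$

The $\chi^2$ divergence per observation is $u^2g^2/(\lambda_D(1-\lambda_D))\le8u^2/a$. Under $\mathbb P'$, $n\Gamma_{DD}$ is a sum of $n$ independent variables in $\{0,\pm1\}$, each of mean $p_+-p_-\le(1-u)g$.

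If $n(p_++p_-)\le1/2$, they all vanish with probability at least $1/2$. Otherwise, the centered sum $\zeta$ has variance $s^2\ge n(p_++p_-)/2\ge1/4$, and $\mathbb E'\zeta^4\le3s^4+4s^2\le19s^4$. By Hölder's inequality,

$$\mathbb P'(\zeta<0)\ge\frac{(\mathbb E'|\zeta|)^2}{4s^2}\ge\frac{s^4}{4\,\mathbb E'\zeta^4}\ge\frac1{76}.$$

In both cases $\mathbb P'(\mathcal A)\ge1/76$. The Cauchy-Schwarz inequality and $\xi\ge18$ give

$$\mathbb P(\mathcal A)\ge76^{-2}e^{-8nu^2/a}\ge76^{-2}e^{-\xi/2}>e^{-\xi}.$$

This proves the theorem when $n\le a\xi/16$ or $N\le a\xi$.

*Step 3: the term $N$.* In the remaining case, $n>a$ and $N>a\xi\ge18a$. Then $n\lambda_D\ge4$ and $\lambda_1\ge N\delta^2\ge18\lambda_D$.

Let $q\ge1$ be the smallest index with $\sum_{q<i\le D}\lambda_i\le\lambda_1$, and let $\mathcal I=\{q+1,\dots,D\}$. Then $\lambda_1\le\sum_{q\le i\le D}\lambda_i$, so $N\le a+2\sum_{\mathcal I}a_i$. Hence $\sum_{\mathcal I}a_i\ge N/3$.

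For $i\in\mathcal I$, give mass $\lambda_i/2$ to each of $(e_1\pm e_i)/\sqrt2$. Complete the covariance with atoms $e_j$, and put the remaining mass at $0$. Take $o=1$, so that $\pi\ge\lambda_1/2$. We use three estimates.

- For $i\in\mathcal I$, $2n\Gamma_{i1}$ is a sum of independent symmetric variables in $\{0,\pm1\}$, with total variance $n\lambda_i\ge4$. The Paley-Zygmund inequality gives $\mathbb P(\Gamma_{i1}^2\ge\lambda_i/(8n))\ge1/13$.
- For $i\le D$, $\Gamma_{ii}$ has mean $t_i+\delta\le2t_i$ and variance at most $2\lambda_i/n\le2t_i^2$. Hence $\mathbb P(\Gamma_{ii}>10t_i)\le1/32$.
- The atom $e_1$ is unobserved with probability at most $e^{-n\lambda_1/2}\le e^{-36}$.

Call $i\in\mathcal I$ *good* if $\Gamma_{i1}^2\ge\lambda_i/(8n)$, $\Gamma_{ii}\le10t_i$, $\Gamma_{11}\le10t_1$, and $e_1$ is observed. Each $i$ is good with probability at least $1/100$. The ratio $\sum_{\rm good}a_i/\sum_{\mathcal I}a_i$ lies in $[0,1]$, so it is at least $1/200$ with probability at least $1/200>e^{-\xi}$.

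On that event, suppose that $\Gamma\ge0$ and that (12) holds. Then $y_1\ge g/\Gamma_{11}\ge1/10$. Row $i\in\mathcal I$ of $\Gamma y=ge_1$ reads $\Gamma_{i1}y_1+\Gamma_{ii}y_i=0$. So $y_i^2\ge a_i/(8\cdot10^4\,n)$ for every good $i$, and

$$\kappa^2\ge\sum_{\rm good}y_i^2\ge\frac N{4.8\cdot10^7\,n}>10^{-8}\,\frac{N+a\xi}n.$$

This excludes the value of $\kappa$ in (8), and completes the proof. $\square$
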